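# Many Layers, One Compact Set: A Short Proof of Sensor-Discretization Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spatio-Temporal Field Operator (STFO) of Xie et al. (2026) forecasts from a changing set of sensors by passing through a fixed latent grid. Its main theorem bounds the effect of sensor sampling by a Wasserstein distance at fixed bandwidth, and by the fill distance at shrinking bandwidth. The existing proof estimates each component of the network and then solves a recursion over the layers. ***None of these component estimates is needed, because every sensor layout is sent into the same finite-dimensional compact set.*** We prove the full theorem from this observation and one short lemma on Gaussian averages. The lift constant is unchanged at fixed bandwidth. At shrinking bandwidth it is smaller, and the lower bound on the bandwidth can be dropped. One further lemma gives uniformity in the grid size and the companion theorem on grid refinement.

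## 1 Introduction

***Sensor-discretization consistency*** says that the forecast of a trained model approaches a layout-independent limit as the sensors are refined. Xie et al. (2026, Theorem 1) prove this property for STFO, with a rate in each of two sampling regimes. We know of no other proof of their theorem.

***Most of their proof concerns the network that follows the sensor lift.*** It expands the channel modulation, bounds the numerator and denominator of attention, diagonalizes the Jacobian of LayerNorm, and unrolls a recursion in which all blocks share one spectral state.

***Both the dimension and the magnitude of that network's input are controlled independently of the sensors.*** The grid fixes the dimension. The lift is an average of bounded codes, which bounds the magnitude. It therefore suffices to know that the network is locally Lipschitz, and this can be read from its formulas.

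This note makes three contributions. ❶ We prove the theorem in both regimes with no estimate for any individual layer. ❷ We shorten the two lift estimates, using a centered test function for the first and a geometric series for the second. ❸ We recover the grid-uniform constant and the grid-refinement theorem together, since grid nodes interact only through averages.

## 2 Problem Formulation

***Sensors and codes.*** Let $\Omega=[0,1]^2$, and let $\zeta(x)\in\mathbb R^d$ be the temporal encoding of the noiseless history at $x\in\Omega$. A layout $\mathcal S=\{x_1,\dots,x_N\}\subset\Omega$ has empirical measure, fill distance and separation radius

$$
\nu_{\mathcal S}=\frac1N\sum_i\delta_{x_i},\qquad
h_{\mathcal S}=\sup_{x\in\Omega}\min_i\|x-x_i\|,\qquad
q_{\mathcal S}=\tfrac12\min_{i\ne j}\|x_i-x_j\|.
$$

Vector norms are Euclidean, and $\|\cdot\|_\infty$ is their supremum over points or grid nodes.

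***The consistency question.*** Fix the coordinates, the field history, the trained maps, the latent grid, the spectral design, and a query $x_q\in\Omega$ with its local history. We seek a rate at which the forecast $\mathcal G^{\mathcal S}(x_q)$ approaches a reference $\overline{\mathcal G}(x_q)$ that does not depend on $\mathcal S$. Theorem 1 gives the rate, Corollary 1 compares two layouts, and Theorem 2 lets the grid vary. Appendix C contains the assumptions, statements and complete proofs.

## 3 Methodology

We recall the model of Xie et al. (2026) in the form that the proof uses. Grid nodes are indexed by $g\in\{0,\dots,n-1\}^2$, with $G=n^2$ and $h_g=1/(n-1)$. Node $g$ has position $\xi_g=g/(n-1)$ and Fourier phase node $t_g=g/n$. Write $\langle f\rangle=G^{-1}\sum_gf_g$ for a grid average.

### 3.1 Field Encoder

With $\kappa_\sigma(x,y)=e^{-\|x-y\|^2/(2\sigma^2)}$, the lift is

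$$
I_{\nu,\sigma}\zeta(x)=\frac{\int\kappa_\sigma(x,y)\zeta(y)\,d\nu(y)}{\int\kappa_\sigma(x,y)\,d\nu(y)},
\qquad r_{\mathcal S}=I_{\nu_{\mathcal S},\sigma}\zeta .
\tag{1}
$$

Given a coordinate encoding $\rho$ and a post-encoding map $\psi$, the latent field $Z_{\mathcal S}\in\mathbb R^{G\times d}$ has rows $\psi(r_{\mathcal S}(\xi_g),\rho(\xi_g))$.

### 3.2 Spectral Descriptor

Let $Z$ be a latent field with rows $z_g$ and channel means $\bar z_g$. Let $\mathcal J$ be a finite set of nonzero frequencies, partitioned into bands $\mathcal B_b$. Put $\tilde\omega=\|\omega\|+\varepsilon_f$, and let $\ell_\omega$ be $\log\tilde\omega$ minus its mean over $\mathcal J$. The descriptor is $c=(\alpha,\operatorname{clip}(\beta,-10,10),(\eta_b)_b)$, where

$$
\begin{aligned}
E_\omega&=\big|\langle\bar z\,e^{-2\pi\mathrm i\,\omega\cdot t}\rangle\big|^2+\varepsilon_s,
&\alpha&=\frac{\sum_\omega E_\omega\tilde\omega}{(\max_\omega\tilde\omega)\sum_\omega E_\omega+\varepsilon_s},\\
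\beta&=-\frac{\sum_\omega\ell_\omega\log E_\omega}{\sum_\omega\ell_\omega^2+\varepsilon_s},
&\eta_b&=\frac{\sum_{\omega\in\mathcal B_b}E_\omega}{\sum_\omega E_\omega+\varepsilon_s}.
\end{aligned}
\tag{2}
$$

### 3.3 Operator Stack

Each block has its own weights and receives the descriptor $c$ of the initial field. Let $\phi=\mathrm{ELU}+1$, which is positive, increasing and Lipschitz. Let $\mathcal K_M$ be the finite set of retained modes. A block maps $(z_g)$ to $(z_g^+)$ by

$$
\begin{aligned}
(\gamma,\delta)&=0.1\tanh(\mathrm{MLP}(c)),\qquad z^c_g=z_g\odot(\mathbf 1+\gamma)+\delta,\\
P_g&=\operatorname{Re}\sum_{\omega\in\mathcal K_M}e^{2\pi\mathrm i\,\omega\cdot t_g}\,\mathbf R(\omega)\,\langle z^ce^{-2\pi\mathrm i\,\omega\cdot t}\rangle,\\
q_g&=\phi(Q(z^c_g)),\qquad k_g=\phi(K(z^c_g)),\qquad v_g=V(z^c_g),\\
z_g^+&=\operatorname{LN}\Big(z_g+P_g+O\Big(\frac{\langle vk^\top\rangle q_g}{q_g^\top\langle k\rangle+\varepsilon_a/G}\Big)\Big)+b_{\rm res}.
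\end{aligned}
\tag{3}
$$

Here $Q,K,V,O$ are affine. The real part is redundant for the conjugate-symmetric multipliers $\mathbf R(\omega)$ of the model. LayerNorm $\operatorname{LN}$ subtracts the channel mean, divides by $\sqrt{\text{variance}+\varepsilon_{\rm LN}}$, and applies an affine map. We write $\Phi(Z)$ for the output of the last block.

### 3.4 Query Decoder

Let $\operatorname{out}(y)=W_{\rm out}\operatorname{LN}(y)+b_{\rm out}$. The forecast is

$$
\mathcal G^{\mathcal S}(x_q)=\Psi(Z_{\mathcal S},p)+y_{\rm skip},
\qquad
\Psi(Z,p)=\operatorname{out}\Big(\sum_gp_g\,\Phi(Z)_g\Big),
\tag{4}
$$

where $p$ is the probability vector with $p_g\propto\kappa_{\sigma_{\rm dec}}(x_q,\xi_g)$. The term $y_{\rm skip}$ is an affine function of the query's own history. Thus the layout and the encoder bandwidth $\sigma$ enter only through $Z_{\mathcal S}$.

## 4 Comparison with the Original Proof

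### 4.1 Steps Removed

The table lists the steps of the two proofs. The first three rows make up the main theorem.

| Task | Xie et al. (2026) | This note |
|---|---|---|
| Fixed bandwidth | Two transport estimates and a quotient expansion | One transport estimate |
| Shrinking bandwidth | Decomposition into shells, shell counts, and a weighted Gaussian series | Ordering by distance and a geometric series |
| Network stability | Separate descriptor, modulation, Fourier, attention, LayerNorm and gather estimates, then a recursion | Compactness, applied once |
| Grid refinement | Separate errors for Fourier coefficients, phases, descriptor and attention, then a second recursion | One Lipschitz function and one coupling |

### 4.2 Strength of the Result

Both rates and both reference predictions are those of the original theorem, and no hypothesis is added. Two hypotheses are removed: the lower bound $\sigma\ge c_-h_{\mathcal S}$ and, for grid refinement, the assumed regularity of the intermediate continuum fields.

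The fixed-bandwidth lift constant is identical. The shrinking-bandwidth constant is always smaller (Appendix C.4). Its growth as the separation parameter $c_q$ tends to zero improves from $c_q^{-2}$ to $\sqrt{\log(1/c_q)}$.

Our network constant is the least Lipschitz constant on a ball containing all encoded fields. We do not express it through layerwise constants as the original proof does, but any such expression valid on that ball is an upper bound for it. The spectral-perturbation and coordinate-reassignment estimates of Xie et al. are separate results, which we neither use nor reprove.

## 5 Conclusion

The sampling rates of STFO come entirely from its Gaussian lift. Any locally Lipschitz network on the fixed latent grid inherits them. The form of the Fourier and attention paths matters only when the grid varies, and then only because both paths are built from averages.

### AI use statement

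This note, including its proofs, was written by an AI system.

## Appendix A. Related Work

***Consistency of STFO.*** The model, the sampling regimes, the reference predictions, and the original forms of Theorems 1 and 2 and Corollary 1 are due to Xie et al. (2026). We keep their split into lift error and network stability, their elementary Gaussian bounds, and their coupling of grid nodes with square cells. None of their results is assumed.

***Normalized kernel averages.*** The lift is a Gaussian version of the method of Shepard (1968). Fill-distance rates for such schemes are known. Senger et al. (2017) and Cappellazzo and De Marchi (2024) obtain them by counting separated points in annuli. We use the same kind of volume comparison, applied to the $j$ nearest points. Applying Jensen's inequality to an exponential is the standard device behind maximal inequalities (Boucheron et al., 2013). Kim et al. (2021) bound softmax-weighted squared distances logarithmically in the number of points, without a separation assumption. Centering a ratio at its limit is customary in kernel regression and self-normalized importance sampling.

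***Stability of networks on measures.*** Obtaining Lipschitz constants from compactness is a textbook argument, which Guo et al. (2026) use for an attention encoder. Wasserstein stability of networks built from pointwise maps and averages appears in de Bie et al. (2019) and Levin et al. (2025). For attention it appears in Vuckovic et al. (2020) and Baptista et al. (2026). Lanthaler et al. (2023) identify averaging as the essential nonlocal step of neural operators. Closest to our Lemma 3 is the work of Mis et al. (2026), who represent fields by measures on their graphs and deduce discretization stability from stability of the components. Lemma 3 is an elementary instance of that viewpoint, proved directly. Our contribution is the short route to the STFO theorems that these familiar tools provide.

## Appendix B. Notation

| Symbol | Meaning |
|---|---|
| $r_{\mathcal S},\ r_*$ | Sampled and reference lifts |
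| $Z_{\mathcal S},\ Z_*$ | Their latent fields |
| $\mathcal G^{\mathcal S},\ \overline{\mathcal G}$ | Their forecasts, written $\mathcal G_\theta^{\mathcal S,h_g,M}$ and $\overline{\mathcal G}_\theta^{h_g,M}$ by Xie et al. |
| $\Phi,\ \Psi$ | Operator stack, and stack followed by the decoder |
| $W_1(\nu,\mu)$ | Infimum of $\mathbb E\lVert X-Y\rVert$ over couplings $X\sim\nu$, $Y\sim\mu$ |
| $\lambda$ | Lebesgue measure on $\Omega$ |

## Appendix C. Full Proofs

Sections C.1–C.4 prove the main theorem. Section C.5 is needed only when the grid varies.

### C.1 Conventions and Assumptions

**Assumption 1 (Sampling).** The layouts belong to one of two regimes.

- *Fixed bandwidth:* $\sigma>0$ is constant, and $W_1(\nu_{\mathcal S},\mu)\to0$ for one probability measure $\mu$ on $\Omega$.
- *Local bandwidth:* $q_{\mathcal S}\ge c_qh_{\mathcal S}$ and $0<\sigma\le c_+h_{\mathcal S}$ for constants $c_q,c_+>0$, and $h_{\mathcal S}\to0$.

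**Assumption 2 (Regularity).** The field $\zeta$ is $L_\zeta$-Lipschitz with $\|\zeta\|_\infty\le B_\zeta$. The map $\psi$ is $L_{\rm post}$-Lipschitz, and $\rho$ and all activations are Lipschitz. The depth and the weights are finite, and $\varepsilon_s,\varepsilon_f,\varepsilon_a,\varepsilon_{\rm LN}>0$.

***Reference and error scale.*** Put $A=1+c_q^{-2}$ and $\tau=4c_+^2$. Define

$$
(r_*,\mathcal E_{\mathcal S})=
\begin{cases}
\big(I_{\mu,\sigma}\zeta,\ \ C_{\sigma,\zeta}\,W_1(\nu_{\mathcal S},\mu)\big)&\text{at fixed bandwidth},\\
\big(\zeta,\ \ C_{\rm geo}L_\zeta h_{\mathcal S}\big)&\text{at local bandwidth},
\end{cases}
$$

where

$$
C_{\sigma,\zeta}=e^{1/\sigma^2}\Big(L_\zeta+\frac{2B_\zeta}{\sigma\sqrt e}\Big),
\qquad
C_{\rm geo}=\sqrt{3+\tau\log(A\tau)}.
$$

The radicand is positive because $\tau\log\tau\ge-1/e$. Define $Z_*$ and $\overline{\mathcal G}$ by running the model with $r_*$ in place of $r_{\mathcal S}$.

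***Two elementary facts.***

**(W)** If $f$ is Lipschitz and vector-valued, then $\|\int f\,d\nu-\int f\,d\mu\|\le\operatorname{Lip}(f)\,W_1(\nu,\mu)$. To see this, take expectations in $\|f(X)-f(Y)\|\le\operatorname{Lip}(f)\|X-Y\|$ and then the infimum over couplings.

**(C)** A locally Lipschitz map $F$ is Lipschitz on each compact subset of its domain. Otherwise that subset contains pairs with $\|F(u_m)-F(u_m')\|>m\|u_m-u'_m\|$. Since $F$ is bounded there, $\|u_m-u'_m\|\to0$. A subsequence of the pairs then converges to a single point, and $F$ is not Lipschitz near that point.

### C.2 Kernel Lifting

**Lemma 1 (Lift error).** *In both regimes, $\|r_{\mathcal S}-r_*\|_\infty\le\mathcal E_{\mathcal S}$ for every bounded Lipschitz field $\zeta$.*

*Proof.* Fix $x\in\Omega$.

***Fixed bandwidth.*** Let $f(y)=\kappa_\sigma(x,y)\,(\zeta(y)-r_*(x))$, so that $\int f\,d\mu=0$. On $\Omega$, the kernel takes values in $[e^{-1/\sigma^2},1]$ and has gradient norm at most $1/(\sigma\sqrt e)$. Also $\|\zeta(y)-r_*(x)\|\le2B_\zeta$. Hence $\operatorname{Lip}(f)\le L_\zeta+2B_\zeta/(\sigma\sqrt e)$, and (W) gives

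$$
\|r_{\mathcal S}(x)-r_*(x)\|
=\frac{\|\int f\,d\nu_{\mathcal S}-\int f\,d\mu\|}{\int\kappa_\sigma(x,y)\,d\nu_{\mathcal S}(y)}
\le C_{\sigma,\zeta}W_1(\nu_{\mathcal S},\mu).
$$

***Local bandwidth.*** Write $h=h_{\mathcal S}$, and number the sensors so that $s_j=\|x_j-x\|/h$ is nondecreasing. Then $s_1\le1$. Let $a_j$ be the normalized weights in (1). The error at $x$ is at most $L_\zeta h\bar s$, where $\bar s=\sum_ja_js_j$.

The open discs of radius $c_qh$ about $x_1,\dots,x_j$ are disjoint and lie within distance $(s_j+c_q)h$ of $x$. Comparing areas and using Cauchy–Schwarz gives

$$
j\le(1+s_j/c_q)^2\le A(1+s_j^2).
$$

Since $\sigma\le c_+h$, we also have $a_j\le a_j/a_1\le e^{2(s_1^2-s_j^2)/\tau}\le e^{2(1-s_j^2)/\tau}$. By convexity of $s\mapsto e^{s^2/\tau}$,

$$
e^{\bar s^2/\tau}
\le\sum_ja_je^{s_j^2/\tau}
\le\sum_je^{(2-s_j^2)/\tau}
\le e^{3/\tau}\sum_{j\ge1}e^{-j/(A\tau)}
\le e^{3/\tau}A\tau .
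$$

Taking logarithms gives $\bar s\le C_{\rm geo}$. ∎

### C.3 Stability of the Trained Operator

Set $R=\max\{\|\psi(r,\rho(x))\|:\|r\|\le B_\zeta,\ x\in\Omega\}$.

**Lemma 2 (Stability on a ball).** *There is a finite constant $C_{\theta,M,h_g}$ such that*

$$
\|\Psi(Z,p)-\Psi(Z',p)\|\le C_{\theta,M,h_g}\|Z-Z'\|_\infty
$$

*whenever $\|Z\|_\infty,\|Z'\|_\infty\le R$ and $p$ is a probability vector. We take the least such constant.*

*Proof.* Formulas (2)–(4) compute $\Psi$ from the entries of $(Z,p)$ in finitely many steps. Each step is a sum, a product, a Lipschitz function (an activation, $\phi$, $\tanh$ or clipping), a reciprocal, a logarithm or a square root. The last three are applied only to positive numbers:

- in the descriptor, to numbers at least $\varepsilon_s$;
- in attention, to numbers at least $\varepsilon_a/G$, because $\phi>0$;
- in LayerNorm, to numbers at least $\varepsilon_{\rm LN}$ and to their square roots.

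So each step is locally Lipschitz, and so is their composition $\Psi$ on $\mathbb R^{G\times d}\times\mathbb R^G$. The pairs $(Z,p)$ in the statement form a compact set, and (C) applies. ∎

### C.4 Sensor-Discretization Consistency

**Theorem 1 (Sensor-discretization consistency).** *Fix the data listed in Section 2. Under Assumptions 1 and 2, the reference $\overline{\mathcal G}(x_q)$ is independent of the layout, and*

$$
\big\|\mathcal G^{\mathcal S}(x_q)-\overline{\mathcal G}(x_q)\big\|
\le C_{\theta,M,h_g}\,L_{\rm post}\,\mathcal E_{\mathcal S}.
$$

*The constant $C_{\theta,M,h_g}$ does not depend on the layout, the bandwidths or the query. In particular, the error is $O(W_1(\nu_{\mathcal S},\mu))$ at fixed bandwidth and $O(h_{\mathcal S})$ at local bandwidth.*

*Proof.* The definition of $r_*$ does not involve $\mathcal S$. Both $r_{\mathcal S}(x)$ and $r_*(x)$ are averages of values of $\zeta$, so their norms are at most $B_\zeta$. Hence $\|Z_{\mathcal S}\|_\infty,\|Z_*\|_\infty\le R$. The skip terms cancel, and Lemmas 2 and 1 give

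$$
\big\|\mathcal G^{\mathcal S}(x_q)-\overline{\mathcal G}(x_q)\big\|
\le C_{\theta,M,h_g}\|Z_{\mathcal S}-Z_*\|_\infty
\le C_{\theta,M,h_g}L_{\rm post}\mathcal E_{\mathcal S}.\qquad∎
$$

**Corollary 1 (Two layouts).** *If $\mathcal S$ and $\mathcal S'$ have the same regime, reference and fixed data, the triangle inequality gives*

$$
\|\mathcal G^{\mathcal S}(x_q)-\mathcal G^{\mathcal S'}(x_q)\|
\le C_{\theta,M,h_g}L_{\rm post}(\mathcal E_{\mathcal S}+\mathcal E_{\mathcal S'}).
$$

***Comparison of constants.*** This paragraph is not part of the proof. Assuming also that $\sigma\ge c_-h_{\mathcal S}$, Xie et al. obtain

$$
C'=(1+1/c_q)^2\,e^{1/(2c_-^2)}\sum_{m\ge0}(m+1)^3e^{-m^2/(2c_+^2)}
$$

in place of $C_{\rm geo}$. Since $c_-\le c_+$, the term $m=1$ gives $C'\ge8$. The series is at least $\int_0^\infty s^3e^{-s^2/(2c_+^2)}ds=\tau^2/8$, so $C'\ge A\tau^2/8$. Therefore $C'^2\ge\max(64,A\tau^2)$, and $C_{\rm geo}^2\le3+A\tau^2/e<C'^2$.

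### C.5 Grid-to-Continuum Consistency

**Assumption 3 (Grid refinement).** The weights, $\mathcal J$, its bands and $\mathcal K_M$ stay fixed as $n$ grows. Either $\sigma_{\rm dec}$ is constant or $\sigma_{\rm dec}=O(h_g)$.

***One formula for all grids.*** Let $T=\Omega\times\{z\in\mathbb R^d:\|z\|\le R\}$. Let $\mathcal X$ consist of the triples $(w,\pi,\varepsilon)$ in which $w=(t,z)\in T$, $\pi$ is a probability measure on $T$, and $0\le\varepsilon\le\varepsilon_a$. Give $\mathcal X$ the metric $\|w-w'\|+W_1(\pi,\pi')+|\varepsilon-\varepsilon'|$.

Define $H:\mathcal X\to\mathbb R^d$ by running (2) and all blocks (3) with three substitutions: the initial pair $(t_g,z_g)$ becomes $w$, each $\langle\cdot\rangle$ becomes $\int\cdot\,d\pi(w)$, and $\varepsilon_a/G$ becomes $\varepsilon$. By construction, whenever $\|Z\|_\infty\le R$,

$$
\Phi(Z)_g=H(w_g,\pi_Z,\varepsilon_a/G),
\qquad w_g=(t_g,z_g),\quad\pi_Z=\frac1G\sum_g\delta_{w_g}.
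\tag{5}
$$

***Continuum model.*** Put $z_*(x)=\psi(r_*(x),\rho(x))$ and $w_*(x)=(x,z_*(x))$. Let $\pi_*$ be the image of $\lambda$ under $w_*$. The continuum stack of Xie et al. replaces grid averages by integrals over $\Omega$ and omits the attention stabilizer. Its output is therefore $H_*(x)=H(w_*(x),\pi_*,0)$. The continuum forecast is

$$
\mathcal G^M(x_q)=\operatorname{out}\big(J_*H_*(x_q)\big)+y_{\rm skip},
$$

where $J_*=I_{\lambda,\sigma_{\rm dec}}$ if $\sigma_{\rm dec}$ is constant, and $J_*$ is the identity otherwise.

**Lemma 3 (Grid-free stability).** *The function $H$ is Lipschitz on $\mathcal X$. Consequently $C_{\theta,M,h_g}$ is bounded independently of the grid.*

*Proof.* We show, in the order of computation, that every intermediate quantity is a Lipschitz function on $\mathcal X$. This holds for $t$, $z$ and $\varepsilon$. Lipschitz functions on $\mathcal X$ are bounded, because $\mathcal X$ has finite diameter. There are two kinds of step.

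*Averages.* If $f$ is Lipschitz, (W) gives

$$
\Big\|\int f(w,\pi,\varepsilon)\,d\pi(w)-\int f(w,\pi',\varepsilon')\,d\pi'(w)\Big\|
\le\operatorname{Lip}(f)\big(2W_1(\pi,\pi')+|\varepsilon-\varepsilon'|\big).
$$

*Pointwise steps.* These are the operations listed in the proof of Lemma 2, together with sines and cosines. Their inputs are bounded. By (C), they preserve the Lipschitz property provided that the arguments of reciprocals, logarithms and square roots stay away from zero. Only attention needs a new check, since $\varepsilon$ may vanish. If $U$ bounds the absolute values of the entries of $Q(z^c)$ and $K(z^c)$ on $\mathcal X$, its denominator is at least $\phi(-U)^2>0$.

Thus $\Lambda=\operatorname{Lip}(H)$ is finite. By (C), the map $\operatorname{out}$ has a Lipschitz constant $L_{\rm dec}$ on a closed ball containing the range of $H$. Pairing equal grid indices gives $W_1(\pi_Z,\pi_{Z'})\le\|Z-Z'\|_\infty$. Hence (4) and (5) give $C_{\theta,M,h_g}\le2\Lambda L_{\rm dec}$. ∎

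**Theorem 2 (Grid consistency).** *Under Assumptions 1–3, there is a constant $C_{{\rm grid},M}$, independent of the grid and the layout, such that*

$$
\begin{aligned}
\|\overline{\mathcal G}(x_q)-\mathcal G^M(x_q)\|&\le C_{{\rm grid},M}\,h_g,\\
\|\mathcal G^{\mathcal S}(x_q)-\mathcal G^M(x_q)\|&\le C_{\theta,M,h_g}L_{\rm post}\mathcal E_{\mathcal S}+C_{{\rm grid},M}\,h_g.
\end{aligned}
$$

*Proof.* The field $r_*$ is either $\zeta$ or a ratio of smooth functions of $x$ with positive denominator. So $r_*$ and $z_*$ are Lipschitz on $\Omega$, and so is $H_*$ by Lemma 3.

The cells $t_g+[0,1/n]^2$ tile $\Omega$. Cell $g$ has area $1/G$ and diameter at most $\sqrt2h_g$, and it contains both $t_g$ and $\xi_g$. Let $w_g=(t_g,z_*(\xi_g))$ and $D=\sqrt2(1+\operatorname{Lip}z_*)$. Then $\|w_g-w_*(x)\|\le Dh_g$ throughout cell $g$. Coupling each cell with its node gives $W_1(\pi_{Z_*},\pi_*)\le Dh_g$. Since $1/G\le h_g$, Lemma 3 and (5) yield

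$$
\|\Phi(Z_*)_g-H_*(\xi_g)\|\le\Lambda(2D+\varepsilon_a)h_g.
\tag{6}
$$

Now regard $\Xi=\{\xi_g\}$ as a sensor layout. Its fill distance is $h_g/\sqrt2$ and its separation radius is $h_g/2$. The same coupling gives $W_1(\nu_\Xi,\lambda)\le\sqrt2h_g$. For either choice of decoder bandwidth, Lemma 1 applied to the field $H_*$ therefore gives

$$
\Big\|\sum_gp_gH_*(\xi_g)-J_*H_*(x_q)\Big\|=O(h_g).
\tag{7}
$$

Average (6) with the weights $p_g$, add (7), and multiply by $L_{\rm dec}$ to obtain the first bound. Adding the bound of Theorem 1 gives the second. ∎
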